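\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathbf{P}_{*}}
\newcommand{\PH}{\mathbf{P}_{\mathcal{H}}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\PY}{\mathrm{PY}}
\newcommand{\GDP}{\mathrm{GDP}}
\newcommand{\DP}{\mathrm{DP}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator*{\essinf}{ess\,inf}

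\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Growing groups]{Growing groups: Thresholds and wrong limits for hierarchical Pitman-Yor and Dirichlet posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The law of a random probability measure on a compact set can be learnt from grouped data, where group $j$ holds $n_j\to\infty$ draws from its own latent density. Passeggeri, Shenoy and Ye prove that the hierarchical posterior is consistent however fast the groups grow, under a Kullback-Leibler condition on the latent law. We show that the corresponding condition on groups of every fixed size is not enough: enlarging the groups can destroy consistency.

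We study Pitman-Yor hyperpriors and Dirichlet hyperpriors with a gamma-distributed concentration, at truths having a bounded density with respect to the base measure. Both are consistent for every base measure on densities $[0,1]\to[\frac12,\frac32]$ if and only if $n_j=O(\log j)$. For base measures under which $n$ observations carry information $\sim I_0n^\beta$, $0<\beta<1$, uniformly in the latent density, suppose that $I_0n_j^\beta/\log j\to\lambda$. Then consistency at all such truths holds exactly when $\lambda\leq1$. Beyond this point the Pitman-Yor posterior undergoes infinitely many phase transitions, at $\lambda=(k-1)/(k-k^\beta)$ for $k\geq2$, and we compute its limit between them. In contrast, the Dirichlet hyperprior with fixed concentration is consistent for every growth rate, provided the truth is concentrated on the Kullback-Leibler support of the base measure.\newline

\noindent\textbf{Keywords:} Random measures, Wasserstein over Wasserstein space, Bayesian non-parametrics, posterior inconsistency, Pitman-Yor process, nested Dirichlet process, phase transitions.
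\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In hierarchical sampling, latent probability measures are drawn independently from an unknown law $\P^*$, and the $j$-th is seen only through a group of $n_j$ observations. To identify a general $\P^*$, the group sizes must tend to infinity. One expects faster growth to help, since each latent measure is then known more precisely.

Passeggeri, Shenoy and Ye \cite[Theorem 5.14]{PSY} prove a hierarchical Schwartz theorem which places no restriction on the growth of $n_j$. Its hypothesis concerns the latent law: the hyperprior must charge laws $\P$ with $\P^*\ll\P$ and $\KL(\P^*\|\P)$ arbitrarily small. Dirichlet and Pitman-Yor hyperpriors produce discrete laws, so they violate this hypothesis at every non-atomic truth. They can nevertheless satisfy Schwartz's condition for groups of each fixed size. We ask how far the theorem extends to these hyperpriors, and what the posterior does where it fails.

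Write $H$ for the base measure of the hyperprior, itself a law on densities over a compact set. We call the truth \textit{admissible} if $\P^*=gH$ with $g$ bounded. We denote by $\PY$ the Pitman-Yor process with discount $\sigma\in(0,1)$, by $\GDP$ the Dirichlet process with a gamma prior on its concentration, and by $\DP$ the Dirichlet process with fixed concentration. The results are summarised below in the order in which they appear.

\subsection{Hidden and visible clusters}

A discrete hyperprior sorts the first $J$ groups into clusters sharing a latent measure. In Section \ref{sec:clusters} we consider the Bayes factor in favour of $k$ groups sharing their latent measure, evaluated on groups which really do. The size $k$ is \textit{hidden} if this factor is much smaller than $J^{k-1}$, and \textit{visible} if it is much larger, uniformly in the latent measure.

For $\PY$ and $\GDP$ at an admissible truth, the posterior puts a vanishing fraction of the groups in clusters of a visible size. Conversely, if all sizes up to $k$ are hidden, then planting clusters of size $k$ throughout the data changes its law by only $o(J)$ in relative entropy. This yields a lower bound for the marginal likelihood.

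\subsection{Posterior limits}

In Section \ref{sec:limits} we show that $\PY$ and $\GDP$ are consistent at admissible truths when every size is hidden. If the sizes up to $k$ are hidden and $k+1$ is visible, the $\PY$ posterior converges to the explicit law
\[
\P_k=\big[g+\sigma c_k\big(1-R_k(g/c_k)\big)\big]H,
\]
where $R_k$ is an algebraic function and $c_k$ a normalising constant (Definition \ref{def:limits}). This differs from $\P^*$ unless $\P^*=H$. The $\GDP$ posterior is inconsistent at every admissible $\P^*\neq H$ as soon as one size is visible.

The $\DP$ posterior behaves differently. It is consistent for every growth rate, at every truth concentrated on the Kullback-Leibler support of $H$.

\subsection{Thresholds for the group sizes}

Section \ref{sec:thresholds} turns these criteria into growth rates, for $\PY$ and $\GDP$ at admissible truths.
\begin{itemize}
\item Suppose that the information in $n$ observations is asymptotic to $I_0n^\beta$ with $0<\beta<1$, uniformly in the latent measure, and that $I_0n_j^\beta/\log j\to\lambda$. Consistency at all admissible truths holds if and only if $\lambda\leq1$. The values $\lambda_k=(k-1)/(k-k^\beta)$ decrease to $1$, and the $\PY$ limit is $\P_k$ for $\lambda_{k+1}<\lambda<\lambda_k$. We construct such a base measure for every $\beta$.
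\item Consistency for all base measures on densities $[0,1]\to[\frac12,\frac32]$ holds if and only if $n_j=O(\log j)$.
\item If the information is $\frac D2\log n$ up to a uniformly tight error, as for a regular $D$-parameter family, the transition occurs at $n_j\asymp j^{2/D}$.
\end{itemize}
In the inconsistent regimes, a statistician who discards enough of each group recovers consistency.

\subsection*{Related works and literature}

The closest results concern the two ends of our range. With a fixed kernel, consistency follows from Schwartz's theorem \cite{Schwartz} under Kullback-Leibler support; see \cite{LPW} for normal mixtures with general discrete mixing priors. When the latent variables are observed directly and have a non-atomic law, James \cite{James} and Jang, Lee and Lee \cite{JLL} show that the Pitman-Yor posterior converges to $(1-\sigma)\P^*+\sigma H$, which is our $\P_1$. De Blasi, Lijoi and Pr\"unster \cite{DLP} treat Gibbs-type priors in that setting. Linero \cite{Linero} shows inconsistency there for the Dirichlet process when the prior on the concentration has exponential or heavier tails. In those examples a discrete model is fitted to continuous data, whereas our model is dominated. To our knowledge, the thresholds between the two ends and the limits $\P_k$ for $k\geq2$ are new.

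A Dirichlet hyperprior whose base measure is the law of a random density underlies the nested Dirichlet process of Rodr\'iguez, Dunson and Gelfand \cite{RDG}. The gamma prior on the concentration is the usual choice following Escobar and West \cite{EW}. Asymptotics with many groups of growing size are developed by Nguyen \cite{Nguyen} for the base measure of a hierarchical Dirichlet process, and by Wei and Nguyen \cite{WN} for finite mixtures; see also the survey \cite{NW}. Catalano and Lavenant \cite{CL} study the empirical estimator of a random measure law. Chandra, Canale and Dunson \cite{CCD} show that posterior clustering can degenerate when the dimension grows at a fixed sample size.

Comparing information with the logarithm of the number of candidates is familiar from database alignment \cite{CMK}. Our bound on the marginal likelihood borrows three ideas from probabilistic combinatorics: comparison with a planted model \cite{AC}, random greedy packing \cite{Spencer}, and the use of concentration to strengthen a subexponential estimate \cite{Frieze}.

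\subsection*{Organisation of the paper}

Section \ref{sec:setup} sets out the model and the facts we need about the hyperpriors. Section \ref{sec:clusters} studies hidden and visible clusters, Section \ref{sec:limits} identifies the posterior limits, and Section \ref{sec:thresholds} gives the thresholds and examples. Section \ref{sec:discussion} records what remains open. Proofs are collected in the Appendix.

\section{Hierarchical sampling and discrete hyperpriors}\label{sec:setup}

In this section we fix the sampling scheme, which is that of \cite[Sections 4.4 and 5.2]{PSY}, and describe the hyperpriors through their random partitions.

\subsection{Grouped observations}

Let $\cK\subset\R^d$ be compact. We equip $\cM\deq\cP(\cK)$ with the Wasserstein distance $W_2$, and $\cP(\cM)$ with the Wasserstein over Wasserstein distance $W_{W_2}$. Both spaces are compact and carry their weak topologies. We write $G(\phi)=\int\phi\,\d G$ and $[J]=\{1,\dots,J\}$.

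An absolutely continuous $\mu\in\cM$ is identified with its density, chosen jointly measurable. For a finite tuple $y$ of points and a law $G$ on densities, let
\[
\mu(y)\deq\prod_i\mu(y_i),\qquad m_G(y)\deq\int\mu(y)\,G(\d\mu).
\]
Fix positive integers $n_1\leq n_2\leq\cdots$ tending to infinity, and a law $\P^*$ on densities. The groups $Z_j\in\cK^{n_j}$ are independent with density $m_*\deq m_{\P^*}$. We write $\hat\mu_j$ for the empirical measure of $Z_j$, and $Z_B$ for the concatenation of the groups in $B\subset[J]$. Given a hyperprior $\cH$ on $\cP(\cM)$, the posterior is
\[
\cH_J(\d\P)\propto\prod_{j\leq J}m_\P(Z_j)\,\cH(\d\P).
\]

\begin{definition}[Posterior limit]
The posterior converges to $\Q\in\cP(\cM)$ if
\[
\E\int W_{W_2}^2(\P,\Q)\,\cH_J(\d\P)\longrightarrow0.
\]
It is consistent if it converges to $\P^*$, and inconsistent otherwise.
\end{definition}

By compactness, it is equivalent that a posterior draw $\P$ satisfies $\P(\phi)\to\Q(\phi)$ in probability for every $\phi\in C(\cM)$. Inconsistency in this sense also rules out the almost sure consistency considered in \cite{PSY}.

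For $\phi\in C(\cM)$ and $\eps>0$ there is $c>0$ such that, for large $n$, the empirical measure $\hat\mu$ of $n$ draws satisfies
\begin{equation}\label{eq:uniform}
\sup_{\mu\in\cM}\mu^{\otimes n}\big(|\phi(\hat\mu)-\phi(\mu)|>\eps\big)\leq e^{-cn}.
\end{equation}
Indeed, by compactness $|\phi(\mu)-\phi(\nu)|\leq\eps$ once $\mu$ and $\nu$ nearly agree on a suitable finite family of continuous functions, and Hoeffding's inequality applies to each of these. Under the truth the variables $\phi(\hat\mu_j)$ are independent and bounded, and by \eqref{eq:uniform} their means tend to $\P^*(\phi)$. Hence
\begin{equation}\label{eq:lln}
\frac1J\sum_{j\leq J}\phi(\hat\mu_j)\longrightarrow\P^*(\phi)\quad\text{in probability.}
\end{equation}

\subsection{Hyperpriors and partitions}

Fix a base measure $H\in\cP(\cM)$ and a Borel set $\cS$ of densities with $H(\cS)=1$.

\begin{definition}[Hyperpriors]
Let $\P=\sum_iV_i\prod_{i'<i}(1-V_{i'})\,\delta_{\xi_i}$, where the $\xi_i\sim H$ and $V_i\sim\mathrm{Beta}(1-\sigma,a+i\sigma)$ are independent given $a$. The law of $\P$ is called
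\begin{itemize}
\item $\PY$, if $\sigma\in(0,1)$ and $a>-\sigma$ are fixed;
\item $\GDP$, if $\sigma=0$ and $a$ has a gamma law with shape $b_0>0$ and rate $b>0$;
\item $\DP$, if $\sigma=0$ and $a>0$ is fixed.
\end{itemize}
The truth is admissible if $\P^*=gH$ for a bounded measurable $g\geq0$.
\end{definition}

In the Bayesian model each group picks an index $i$ according to the weights of $\P$, and is sampled from $\mu_j\deq\xi_i$. Groups with the same index form the blocks of a partition $\cB$ of $[J]$. Let $K$ be the number of blocks, $K_l$ the number of size $l$, and $\mu_B$ the latent measure of block $B$. We call $(K_l)_l$ the \textit{profile} of $\cB$, and write $\nu_J\deq\frac1J\sum_j\delta_{\mu_j}$.

The prior law $p_J$ of $\cB$ is exchangeable and consistent under restriction. Given $\cB$, the $\mu_B$ are independent with law $H$. The marginal density of the data and its ratio to the true density are
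\begin{equation}\label{eq:marginal}
M_J\deq\sum_{\cB}p_J(\cB)\prod_{B\in\cB}m_H(Z_B),\qquad D_J\deq\frac{M_J}{\prod_jm_*(Z_j)}.
\end{equation}

We use two joint laws for the data and the unobserved variables $(a,\P,\cB,(\mu_B))$. The first, $\PH$, is that of the Bayesian model. Under the second, $\Ps$, the data come from the truth and the other variables from their posterior. The notation $o_P$ refers to $\Ps$ unless stated otherwise.

Given the latent variables, a $\PY$ draw is $\sum_BW_B\delta_{\mu_B}+W_0\P'$. The weights are Dirichlet with parameters $|B|-\sigma$ and $a+\sigma K$, and $\P'$ is an independent Pitman-Yor process with $a$ replaced by $a+\sigma K$ \cite[Corollary 20]{Pitman96}. This also holds for $\sigma=0$, conditionally on $a$. The conditional variance of $\P(\phi)$ is therefore $O(1/J)$ for bounded $\phi$, and the conditional mean gives
\begin{align}
\P(\phi)&=\nu_J(\phi)+\frac\sigma J\sum_{B\in\cB}\big(H(\phi)-\phi(\mu_B)\big)+o_P(1)&&\text{for $\PY$},\label{eq:conjPY}\\
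\P(\phi)&=\frac{J\nu_J(\phi)+aH(\phi)}{J+a}+o_P(1)&&\text{for $\GDP$ and $\DP$}.\label{eq:conjDP}
\end{align}

With $(x)_r$ denoting the rising factorial, define
\[
q_l\deq\frac{\sigma(1-\sigma)_{l-1}}{l!}\quad\text{for $\PY$},\qquad\psi(c)\deq bc+c\log(1+1/c)\quad\text{for $\GDP$}.
\]
Then $\sum_{l\geq1}q_l\zeta^l=1-(1-\zeta)^\sigma$ on $[0,1]$, and $\psi$ is an increasing bijection of $(0,\infty)$.

\begin{lemma}[Partition estimates]\label{lem:partition}
For $\PY$ and $\GDP$ there is $C$, depending only on the hyperparameters, such that the following hold for large $J$.
\begin{enumerate}[label=(\roman*)]
\item For $\PY$, the prior probability of any profile is within a factor $J^C$ of $K!\prod_lq_l^{K_l}/K_l!$.
\item For every $k$, a profile with $K$ blocks, all of size at most $k$, has prior probability at least $J^{-C}(Ck^2)^{-K}$.
\item For $\GDP$ and fixed $\kappa>0$, we have $a/J-\psi^{-1}(K/J)\to0$ in probability given $\cB$, uniformly over partitions with $K\geq\kappa J$.
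\item Given a partition with $K\geq\kappa J$, one further group opens a new block with prior probability at least $c(\kappa)>0$.
\end{enumerate}
\end{lemma}

The calculation in Appendix \ref{app:partition} starts from the Ewens-Pitman sampling formula.

\subsection{Change of measure}

The usual comparison of numerator and denominator, as in \cite{Schwartz}, takes the following form. For any event $A$ and any $t\in\R$,
\begin{equation}\label{eq:transfer}
\Ps(A)\leq\Ps(D_J<e^{-t})+e^t\,\PH(A).
\end{equation}
This holds because the two laws agree given the data, and $\prod_jm_*(Z_j)\leq e^tM_J$ when $D_J\geq e^{-t}$.

At an admissible truth, $m_*\leq\|g\|_\infty m_H$. Keeping only the partition into singletons in \eqref{eq:marginal}, Lemma \ref{lem:partition}(ii) gives $D_J\geq e^{-C'J}$ for $\PY$ and $\GDP$. For these two hyperpriors it follows that
\begin{equation}\label{eq:negligible}
\frac1J\log\PH(A_J)\to-\infty\quad\Longrightarrow\quad\Ps(A_J)\to0.
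\end{equation}

\begin{lemma}[Latent Law of Large Numbers]\label{lem:latent}
For $\PY$ or $\GDP$ at an admissible truth, $\nu_J(\phi)=\P^*(\phi)+o_P(1)$ for every $\phi\in C(\cM)$.
\end{lemma}

A proof is given in Appendix \ref{app:latent}. The posterior thus always learns the latent empirical measure. By \eqref{eq:conjPY} and \eqref{eq:conjDP}, any error in $\P$ comes from the way it clusters the groups.

\section{Hidden and visible clusters}\label{sec:clusters}

In this section we determine which cluster sizes are available to the posterior. Given a density $\mu$, let $Y_1,\dots,Y_k$ be independent samples of size $n$ from $\mu$. The Bayes factor for a shared latent measure is
\[
\Lambda_{k,n}\deq\frac{m_H(Y_1,\dots,Y_k)}{m_H(Y_1)\cdots m_H(Y_k)},\qquad\text{with }0/0\deq0.
\]

\begin{definition}[Hidden and visible sizes]\label{def:hidden}
A size $k\geq2$ is hidden if $\Lambda_{k,n_J}/J^{k-1}\to0$ in probability when $\mu\sim H$. It is visible if, for every $\eps\in(0,1)$, we have $\Lambda_{k,n_{\lceil\eps J\rceil}}/J^{k-1}\to\infty$ in probability, uniformly over $\mu\in\cS$.
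\end{definition}

The scale $J^{k-1}$ is the order of the number of possible clusters containing a given group. The results of Sections \ref{sec:clusters} and \ref{sec:limits} hold along any subsequence of values of $J$ along which their hypotheses hold, with the same proofs.

\subsection{Visible clusters}

\begin{proposition}[Visible clusters are rare]\label{prop:visible}
Consider $\PY$ or $\GDP$ at an admissible truth. If the size $k$ is visible, then the number of groups in blocks of size at least $k$ is $o_P(J)$.
\end{proposition}

The proof in Appendix \ref{app:visible} counts the sets of $k$ groups with a large Bayes factor. The true data contain $o_P(J)$ of them, while a model with many large blocks produces order $J$.

\subsection{Hidden clusters}

To bound $D_J$ from below we must sum over exponentially many partitions. We do this by planting a random partition, and showing that the resulting data are close in law to independent groups.

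\begin{lemma}[Planting]\label{lem:planting}
Let $l\geq1$, suppose the sizes $2,\dots,l$ are hidden, and let $G$ be a probability measure with bounded density with respect to $H$. For every $S\subset[J]$ there is a joint law $\QQ_S$ of a partition $\cB$ of $S$ and data $Z_S$ such that, uniformly in $S$:
\begin{enumerate}[label=(\roman*)]
\item $\cB$ is uniform among the partitions into $\lfloor|S|/l\rfloor$ blocks of size $l$, with the remaining groups as singletons;
\item given $\cB$, the law of $Z_S$ has relative entropy at most $\frac{|S|}l\KL(G\|H)+o(J)$ with respect to $\prod_{B\in\cB}m_H(Z_B)$;
\item the marginal law of $Z_S$ has relative entropy $o(J)$ with respect to $\prod_{j\in S}m_G(Z_j)$.
\end{enumerate}
\end{lemma}

The main point is (iii). In Appendix \ref{app:planting} we compare the planted partition with one chosen greedily from independent data, which reduces (iii) to a first moment calculation.

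\begin{proposition}[Marginal likelihood bounds]\label{prop:evidence}
Let $\P^*=gH$ be admissible, let $k\geq1$, and suppose the sizes $2,\dots,k$ are hidden.
\begin{enumerate}[label=(\alph*)]
\item For $\PY$ and $\GDP$ there is $C$, independent of $k$, such that $\frac1J\log D_J\geq-C\log(2k)/k-o_P(1)$.
\item For $\PY$, let $x_1,\dots,x_k\geq0$ be measurable functions on $\cM$ with $\sum_llx_l=g$, and let $\kappa\deq\sum_lH(x_l)$. Then
\[
\frac1J\log D_J\geq-\sum_{l=1}^k\int x_l\log\frac{x_l}{\kappa q_l}\,\d H-o_P(1).
\]
\end{enumerate}
\end{proposition}

Here $Jx_lH$ plays the role of the intensity of the latent measures of blocks of size $l$. The proof in Appendix \ref{app:evidence} establishes the bound for planted data, and carries it over to the true data by a martingale concentration inequality.

\section{Posterior limits}\label{sec:limits}

In this section we identify the limit of the posterior in terms of Definition \ref{def:hidden}.

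\subsection{Consistency}

\begin{theorem}[Consistency with hidden clusters]\label{thm:consistent}
If every size $k\geq2$ is hidden, then the $\PY$ and $\GDP$ posteriors are consistent at every admissible truth.
\end{theorem}

Proposition \ref{prop:evidence}(a) takes the place of the Kullback-Leibler condition. The rest of the proof, in Appendix \ref{app:consistent}, is the testing argument of \cite[Theorem 5.14]{PSY}.

\subsection{Wrong limits}

\begin{definition}[Limit laws]\label{def:limits}
Let $f_k(\zeta)\deq\sum_{l=1}^kq_l\zeta^l$. For $t\geq0$ set $R_k(t)\deq f_k(\zeta)$, where $\zeta\geq0$ solves $\zeta f_k'(\zeta)=t$. For an admissible $\P^*=gH$, define $c_k>0$ and $\P_k$ by
\[
\int R_k(g/c_k)\,\d H=1,\qquad\P_k\deq\big[g+\sigma c_k\big(1-R_k(g/c_k)\big)\big]H.
\]
\end{definition}

\begin{lemma}[Properties of the limit laws]\label{lem:limits}
The constants $c_k$ are well defined and decrease strictly from $c_1=1$ to $0$. Each $\P_k$ is a probability measure, $\P_1=(1-\sigma)\P^*+\sigma H$, and $\P_k\to\P^*$ in total variation. If $\P^*\neq H$, then $\P_k\neq\P^*$ for every $k$. If $H(g=0)>0$, then the $\P_k$ are all distinct.
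\end{lemma}

These properties are checked in Appendix \ref{app:limits}. We can now state the main result.

\begin{theorem}[Pitman-Yor limits]\label{thm:PY}
Let $k\geq1$. Suppose that the sizes $2,\dots,k$ are hidden and that the size $k+1$ is visible. Then, at every admissible truth, the $\PY$ posterior converges to $\P_k$, and $K/J\to c_k$ in $\Ps$-probability.
\end{theorem}

The proof is in Appendix \ref{app:PY}. The data impose two constraints on the latent variables: $\nu_J$ must be close to $\P^*$, and almost all groups must lie in blocks of size at most $k$. Proposition \ref{prop:evidence}(b) shows that, on the exponential scale, they impose no further cost. An exponential tilt of the prior then identifies the most likely configuration.

Inconsistency itself needs only one visible size.

\begin{theorem}[Inconsistency with a visible size]\label{thm:inconsistent}
Suppose that some size is visible and that $\P^*=gH$ is admissible. For $\GDP$ assume $\P^*\neq H$, and for $\PY$ assume $\essinf_Hg=0$. Then there is $\delta>0$ such that
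\[
\cH_J\big(W_{W_2}(\P,\P^*)\leq\delta\big)\longrightarrow0\quad\text{in probability.}
\]
If the size $2$ is visible, the $\GDP$ posterior converges to $(\P^*+cH)/(1+c)$, where $c=\psi^{-1}(1)$.
\end{theorem}

This is deduced from Proposition \ref{prop:visible} in Appendix \ref{app:inconsistent}.

\subsection{Fixed concentration}

A density $\mu$ lies in the Kullback-Leibler support of $H$ if $H\{\nu:\KL(\mu\|\nu)<\eps\}>0$ for every $\eps>0$.

\begin{theorem}[Consistency for every growth rate]\label{thm:DP}
Suppose that $\P^*$-almost every $\mu$ lies in the Kullback-Leibler support of $H$. Then the $\DP$ posterior is consistent for every non-decreasing sequence $n_j\to\infty$.
\end{theorem}

Here $\P^*$ may be singular with respect to $H$ and to every draw from the hyperprior. The argument leading to \eqref{eq:negligible} is unavailable, since a partition into singletons now has prior probability $e^{-(1+o(1))J\log J}$. Appendix \ref{app:DP} instead changes measure on a subset of the groups, conditionally on the others.

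\section{Thresholds for the group sizes}\label{sec:thresholds}

In this section we express the criteria through the information that a sample carries about its latent measure. For a sample $Y$ of size $n$ from $\mu$, let
\[
\iota_n=\iota(\mu,Y)\deq\log\frac{\mu(Y)}{m_H(Y)}.
\]
Its mean over $\mu\sim H$ and $Y$ is the mutual information between them. The factors $\mu(Y_i)$ cancel to give
\begin{equation}\label{eq:info}
\log\Lambda_{k,n}=\sum_{i=1}^k\iota(\mu,Y_i)-\iota\big(\mu,(Y_1,\dots,Y_k)\big).
\end{equation}

\subsection{Infinitely many phase transitions}

\begin{theorem}[Phase diagram]\label{thm:phases}
Let $\beta\in(0,1)$ and $I_0>0$, and suppose that $\iota_n/n^\beta\to I_0$ in probability, uniformly over $\mu\in\cS$. Suppose also that $I_0n_j^\beta/\log j\to\lambda\in[0,\infty]$. The numbers
\[
\lambda_k\deq\frac{k-1}{k-k^\beta},\qquad k\geq2,
\]
decrease strictly to $1$, and the following hold.
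\begin{enumerate}[label=(\alph*)]
\item Each of $\PY$ and $\GDP$ is consistent at all admissible truths if and only if $\lambda\leq1$.
\item At an admissible truth, the $\PY$ posterior converges to $\P_1$ if $\lambda>\lambda_2$, and to $\P_k$ if $\lambda_{k+1}<\lambda<\lambda_k$ with $k\geq2$.
\item If $\lambda>1$, the $\GDP$ posterior is inconsistent at every admissible truth other than $H$.
\end{enumerate}
\end{theorem}

The proof in Appendix \ref{app:phases} reads off the hidden and visible sizes from \eqref{eq:info}. The hypothesis on $\iota_n$ is met by a simple random histogram.

\begin{definition}[Sign model]
Partition $[0,1]$, up to a null set, into intervals $A_1,A_2,\dots$ of positive length. Let $s_i$ equal $1$ on the left half of $A_i$, $-1$ on its right half, and $0$ elsewhere. Let $\cS$ be the set of densities
\[
\mu_e\deq1+\tfrac12\sum_ie_is_i,\qquad e_i\in\{-1,1\},
\]
and let $H$ be the law of $\mu_e$ under independent fair signs.
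\end{definition}

\begin{proposition}[Information in the sign model]\label{prop:sign}
If $|A_i|\propto i^{-1/\beta}$ with $\beta\in(0,1)$, then $\iota_n/n^\beta\to I_0$ in probability, uniformly over $\cS$, for some $I_0\in(0,\infty)$.
\end{proposition}

Appendix \ref{app:sign} derives this, with a series for $I_0$, from Karlin's occupancy theorem.

\subsubsection*{Example: A misplaced sign}
Take $\beta=\sigma=\frac12$, so that $\lambda_k=1+k^{-1/2}$. Let $\P^*$ be $H$ conditioned on $e_1=1$. The event $\{e_1=-1\}$ has true probability $0$, while $\P_k$ gives it mass $c_k/4$. Solving a quadratic gives $c_2=(5+\sqrt5)/10$. The mass that a $\PY$ posterior draw assigns to this event therefore tends to
\[
\tfrac14\ \text{ if }\lambda>1+\tfrac1{\sqrt2},\qquad\tfrac{5+\sqrt5}{40}\ \text{ if }1+\tfrac1{\sqrt3}<\lambda<1+\tfrac1{\sqrt2},\qquad\dots,\qquad0\ \text{ if }\lambda\leq1.
\]
All of these transitions take place for group sizes of order $(\log j)^2$.

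\begin{remark}
In the sign model, Schwartz's condition holds for groups of every fixed size $n$. Indeed, $\cS$ is homeomorphic to $\{-1,1\}^{\mathbb N}$, and for $y\in[0,1]^n$ the map $\mu\mapsto\mu(y)$ is continuous on $\cS$ with values in $[2^{-n},2^n]$. By dominated convergence, $\P\mapsto\KL(m_*\|m_\P)$ is continuous on $\cP(\cS)$. All three hyperpriors charge every non-empty open subset of $\cP(\cS)$, by their stick-breaking form. Thus the latent condition in \cite[Theorem 5.14]{PSY} cannot be replaced by Kullback-Leibler support at every group size, even for densities with values in $[\frac12,\frac32]$.
\end{remark}

\subsection{The logarithmic threshold}

We next find the fastest growth that is safe without further knowledge of the base measure.

\begin{theorem}[Logarithmic threshold]\label{thm:log}
Consider $\PY$ or $\GDP$.
\begin{enumerate}[label=(\alph*)]
\item If $n_j=O(\log j)$ and $H$ is concentrated on its Kullback-Leibler support, then the posterior is consistent at every admissible truth. This covers every $H$ on densities $[0,1]\to[\frac12,\frac32]$.
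\item If $\limsup_jn_j/\log j=\infty$, then there is a base measure $H$ on densities $[0,1]\to[\frac12,\frac32]$ for which the posterior is inconsistent at every admissible truth other than $H$.
\end{enumerate}
\end{theorem}

In Appendix \ref{app:log} we obtain (b) from a sign model whose interval lengths are adapted to the sequence $(n_j)$.

\subsection{Finite-dimensional families}

In a smooth family with $D$ parameters, the information grows like $\frac D2\log n$ \cite{CB}. The transition then occurs at polynomial group sizes.

\begin{corollary}[Parametric threshold]\label{cor:parametric}
Suppose that $\iota_n-\frac D2\log n$ is tight, uniformly over $\mu\in\cS$, for some $D>0$, and let the truth be admissible. If $n_j/j^{2/D}\to0$, then $\PY$ and $\GDP$ are consistent. If $n_j/j^{2/D}\to\infty$, their posteriors converge to $(1-\sigma)\P^*+\sigma H$ and $(\P^*+cH)/(1+c)$ respectively, where $c=\psi^{-1}(1)$.
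\end{corollary}

Appendix \ref{app:parametric} contains the proof and an example for every integer $D$.

\section{Discussion}\label{sec:discussion}

Consistency for arbitrary growth of the groups, proved in \cite{PSY} under a latent Kullback-Leibler condition, extends to the Dirichlet hyperprior with fixed concentration under the support condition of Theorem \ref{thm:DP}. It fails once one adds a discount or a gamma prior on the concentration. For those hyperpriors, logarithmic growth is the most that can be allowed for all base measures on densities with values in $[\frac12,\frac32]$.

The mechanism is that more informative groups force the posterior to use more clusters. When their number is proportional to $J$, both hyperpriors reserve a positive mass for unseen clusters, and spread it according to $H$.

We have not identified the limit at the critical values $\lambda=\lambda_k$, or in the parametric window $n_j\asymp j^{2/D}$. For $\GDP$, we have computed the wrong limit only when pairs are visible. Our consistency statements hold in probability, and we do not give rates.

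\appendix

\section{Hierarchical sampling and discrete hyperpriors (Section \ref{sec:setup})}

\subsection{Proof of Lemma \ref{lem:partition} (Partition estimates)}\label{app:partition}

\begin{proof}
For fixed $(\sigma,a)$, the sampling formula \cite[Theorem 3.2]{Pitman06} reads
\[
p_J(\cB)=\frac{\prod_{i=1}^{K-1}(a+i\sigma)}{(a+1)_{J-1}}\prod_{B\in\cB}(1-\sigma)_{|B|-1}.
\]
There are $J!/\prod_l(l!^{K_l}K_l!)$ partitions with a given profile.

(i) For $\PY$, the probability of a profile is therefore
\[
\frac{J!}{(a+1)_{J-1}}\cdot\frac{\Gamma(a/\sigma+K)}{\sigma\,\Gamma(a/\sigma+1)\,K!}\cdot K!\prod_l\frac{q_l^{K_l}}{K_l!}.
\]
The product of the first two factors lies between $J^{-C}$ and $J^C$.

(ii) For $\PY$, use (i) and $q_l\geq cl^{-1-\sigma}\geq cl^{-2}$. For $\GDP$, restrict to $a\in[K,K+1]$, an event of probability at least $e^{-CK}$. Given such an $a$, the profile has probability
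\[
\frac{J!}{(a)_J}\prod_l\frac{(a/l)^{K_l}}{K_l!}\geq\binom{J+K}{K}^{-1}\frac{(K/k)^K}{K!}\geq(2ek^2)^{-K},
\]
since $K^K\geq K!$ and $\binom{J+K}K\leq(2eJ/K)^K\leq(2ek)^K$.

(iii) Given $\cB$, the variable $a$ has density proportional to $a^{K+b_0-1}e^{-ba}/(a)_J$. The log-density of $\log a$ thus has derivative
\[
K+b_0-ba-\sum_{i=0}^{J-1}\frac a{a+i}=K-J\psi(a/J)+O(1),
\]
uniformly in $a$. Let $t_0=\log\big(J\psi^{-1}(K/J)\big)$ and $\eta>0$. For large $J$, the derivative is at least $cJ$ below $t_0-\eta$ and at most $-cJ$ above $t_0+\eta$, where $c=c(\kappa,\eta)>0$. Shifting each tail by $\eta$ towards $t_0$ shows that $|\log a-t_0|>2\eta$ has probability at most $2e^{-c\eta J}$.

(iv) The probability equals $(a+\sigma K)/(a+J)$ for $\PY$. For $\GDP$ it equals $\E[a/(a+J)\mid\cB]$, which is bounded below by (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:latent} (Latent Law of Large Numbers)}\label{app:latent}

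\begin{proof}
Fix $\eps\in(0,1)$ and call group $j$ \textit{bad} if $|\phi(\hat\mu_j)-\phi(\mu_j)|>\eps$. Under $\PH$ the groups are independent given the latent measures. By \eqref{eq:uniform}, the event that at least $\eps J$ groups with $j\geq\eps J$ are bad has $\PH$-probability at most $2^J\exp(-c\eps Jn_{\lceil\eps J\rceil})$. By \eqref{eq:negligible}, its $\Ps$-probability tends to zero. Outside this event,
\[
\Big|\nu_J(\phi)-\frac1J\sum_j\phi(\hat\mu_j)\Big|\leq\eps+4\eps\|\phi\|_\infty.
\]
We conclude by \eqref{eq:lln}, as $\eps$ is arbitrary.
\end{proof}

\section{Hidden and visible clusters (Section \ref{sec:clusters})}

\subsection{Proof of Proposition \ref{prop:visible} (Visible clusters are rare)}\label{app:visible}

\begin{proof}
Fix $\eps\in(0,1)$ and let $N=n_{\lceil\eps J\rceil}$. For $j\geq\eps J$, let $Y_j$ consist of the first $N$ points of $Z_j$. By visibility, there are $\rho_J\to\infty$ and $\delta_J\to0$ such that $\Lambda_{k,N}\leq\rho_JJ^{k-1}$ has probability at most $\delta_J$ under every $\mu\in\cS$.

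Call a set $A$ of $k$ indices $j\geq\eps J$ \textit{flagged} if
\[
m_H(Y_A)>\rho_JJ^{k-1}\prod_{j\in A}m_H(Y_j).
\]
Under $\Ps$ the $Y_j$ are independent with densities at most $\|g\|_\infty m_H$. A given set is therefore flagged with probability at most $\|g\|_\infty^k/(\rho_JJ^{k-1})$, and the number of flagged sets is $o_P(J)$.

Let $T$ be the number of groups in blocks of size at least $k$. A block of size $l\geq k$ contains $\lfloor l/k\rfloor\geq l/(2k)$ disjoint sets of size $k$. Choose such sets in every block by a fixed rule, and discard those containing an index below $\eps J$. At least $T/(2k)-\eps J$ sets remain.

Under $\PH$, given the partition and the latent measures, the remaining sets fail to be flagged independently, each with probability at most $\delta_J$. The event that at least $\eps J$ of them fail has $\PH$-probability at most $2^J\delta_J^{\eps J}$. By \eqref{eq:negligible}, its $\Ps$-probability vanishes. Hence $T/(2k)\leq2\eps J+o_P(J)$ for every $\eps$.
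\end{proof}

\subsection{Proof of Lemma \ref{lem:planting} (Planting)}\label{app:planting}

\begin{proof}
For $l=1$, take independent groups with density $m_G$ and use $\KL(m_G\|m_H)\leq\KL(G\|H)$. Now let $l\geq2$ and $G\leq C_GH$. Write $P$ for the law with density $\prod_jm_G(Z_j)$. For $A\subset[J]$, write $P_A$ for the law with density $m_G(Z_A)$, under which the groups in $A$ share one latent measure drawn from $G$. Its density with respect to $P$ is
\[
L_A\deq\frac{m_G(Z_A)}{\prod_{j\in A}m_G(Z_j)}.
\]

\textit{Step 1: Truncation.} We claim that $L_A/J^{|A|-1}\to0$ in $P_A$-probability, uniformly over $2\leq|A|\leq l$. Extend each $Z_j$, $j\in A$, to a sample $Y_j$ of size $n_J$ from the shared latent measure. Let $L_A'$ be the same ratio for the extended samples. Integrating out the added points gives $\E[L_A/L_A']\leq1$. Moreover,
\[
L_A'=\Lambda_{|A|,n_J}\cdot\frac{m_G(Y_A)}{m_H(Y_A)}\cdot\prod_{j\in A}\frac{m_H(Y_j)}{m_G(Y_j)}.
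\]
The middle factor is at most $C_G$, and each factor in the product has mean at most one. Since $G\leq C_GH$ and $|A|$ is hidden, $\Lambda_{|A|,n_J}/J^{|A|-1}\to0$ in probability also when $\mu\sim G$. The claim follows by Markov's inequality.

For $A\subset B$, the marginal of $P_B$ on $Z_A$ is $P_A$. We may thus choose $\eps=\eps_J\to0$ such that, for every $B$ of size $l$, the event
\[
E_B\deq\big\{L_A\leq\eps J^{|A|-1}\text{ for all }A\subset B\text{ with }|A|\geq2\big\}
\]
has $P_B(E_B)\geq1-\eps$. Let $\tilde L_B\deq L_B\mathbf 1_{E_B}/P_B(E_B)$ be the $P$-density of $P_B(\cdot\mid E_B)$. The marginal of this law on $Z_A$ has $P$-density at most
\begin{equation}\label{eq:marginals}
\frac1{1-\eps}\quad\text{if }|A|=1,\qquad\frac{\eps J^{|A|-1}}{1-\eps}\quad\text{if }|A|\geq2.
\end{equation}

\textit{Step 2: The planted law.} Let $r=\lfloor|S|/l\rfloor$. Under $\QQ_S$, choose an ordered list $B_1,\dots,B_r$ of disjoint subsets of $S$ of size $l$ uniformly. Then draw $Z_S$ with $P$-density $\prod_i\tilde L_{B_i}$. This gives (i).

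For (ii), let $W=\log\big(m_G(Z_B)/m_H(Z_B)\big)$. Under $P_B$ we have $W\leq\log C_G$ and $\E e^{-W}\leq1$, so $\E W^2\leq C$. We also have $\E W\leq\KL(G\|H)$ by data processing. The relative entropy of $P_B(\cdot\mid E_B)$ with respect to $m_H$ is thus
\[
\E[W\mid E_B]-\log P_B(E_B)\leq\frac{\KL(G\|H)+\sqrt{C\eps}}{1-\eps}-\log(1-\eps).
\]
Each of the fewer than $l$ singletons contributes at most $\KL(G\|H)$. Summing over the blocks proves (ii).

\textit{Step 3: Comparison with a greedy choice.} Let $S_i=S\setminus(B_1\cup\dots\cup B_{i-1})$ and
\[
U_i\deq\binom{|S_i|}{l}^{-1}\sum_{B\subset S_i,\ |B|=l}\tilde L_B.
\]
Consider a second joint law of the list and the data. Draw $Z_S$ from $P$, and then successively choose $B_i\subset S_i$ with probability proportional to $\tilde L_{B_i}$, or arbitrarily if $U_i=0$. The density of $\QQ_S$ with respect to this law is $\prod_iU_i$. By data processing and Jensen's inequality, the relative entropy in (iii) is at most
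\begin{equation}\label{eq:greedy}
\sum_{i=1}^r\E_{\QQ_S}\log U_i\leq\sum_{i=1}^r\log\E_{\QQ_S}U_i.
\end{equation}

Fix $i$, let $s=|S_i|$, and condition on the planted list. Suppose that $B\subset S_i$ has size $l$ and meets exactly $l-v$ blocks of the planted partition. Different blocks are independent. By \eqref{eq:marginals}, the conditional law of $Z_B$ has $P$-density at most $(1-\eps)^{-l}$ if $v=0$, and at most $(1-\eps)^{-l}\eps J^v$ if $v\geq1$. Since $\tilde L_B$ has $P$-mean one, the same numbers bound its conditional mean under $\QQ_S$.

At most $2^{l^2}s^{l-v}$ sets $B$ meet exactly $l-v$ blocks, out of $\binom sl\geq(s/l)^l$ in total. Consequently,
\[
\E_{\QQ_S}U_i\leq(1-\eps)^{-l}\big(1+C_l\,\eps\,(J/s)^l\big).
\]
The sizes $|S_i|$ are distinct elements of $[J]$, so \eqref{eq:greedy} is at most
\[
-J\log(1-\eps)+J\int_0^1\log\big(1+C_l\,\eps\,x^{-l}\big)\,\d x.
\]
This is $o(J)$ by dominated convergence, uniformly in $S$.
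\end{proof}

\subsection{Proof of Proposition \ref{prop:evidence} (Marginal likelihood bounds)}\label{app:evidence}

\begin{proof}
We treat both parts together. For (a), take $x_k=g/k$ and $x_l=0$ for $l<k$. Let $\kappa_l=H(x_l)$, and let $G_l=x_lH/\kappa_l$ whenever $\kappa_l>0$. Then $\sum_ll\kappa_l=1$ and $\sum_ll\kappa_lG_l=\P^*$.

Let $M^{\leq k}$ be the sum defining $M_J$ in \eqref{eq:marginal}, restricted to partitions with all blocks of size at most $k$. Set
\[
F\deq\log\frac{M^{\leq k}}{\prod_jm_*(Z_j)}\leq\log D_J.
\]
We have $F\geq-C'J$ and $\E_{\Ps}e^F\leq1$, so $F$ is integrable.

\textit{Step 1: The mean under planting.} Give each $j\in[J]$ an independent label, equal to $l$ with probability $l\kappa_l$, and let $S_l$ be the set with label $l$. If the groups in each $S_l$ are drawn independently from $m_{G_l}$, the data have their true law.

Define $\QQ$ by instead applying Lemma \ref{lem:planting} to each pair $(S_l,G_l)$ independently. Let $Q$ be the density of the data under $\QQ$. By part (iii) of that lemma and convexity of relative entropy,
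\begin{equation}\label{eq:close}
\KL\Big(Q\,\Big\|\,\prod_jm_*\Big)=o(J).
\end{equation}

Under $\QQ$ the partition is exchangeable, has blocks of size at most $k$, and satisfies $K_l/J\to\kappa_l$ in probability. Given its profile it is uniform, as it is under the prior. Its relative entropy with respect to $p_J$ is therefore at most the $\QQ$-mean of minus the logarithm of the prior probability of its profile. By Lemma \ref{lem:partition}(i),(ii), Stirling's formula and bounded convergence, this is at most $J(\theta+o(1))$, where
\[
\theta=\frac{\log(Ck^2)}k\quad\text{in (a)},\qquad\theta=\sum_l\kappa_l\log\frac{\kappa_l}{\kappa q_l}\quad\text{in (b)}.
\]

Let $\cI=\theta+\sum_l\kappa_l\KL(G_l\|H)$. In (a), $\cI\leq\log(Ck^2\|g\|_\infty)/k$. In (b), $\cI$ is the sum of integrals in the statement. By the chain rule and Lemma \ref{lem:planting}(ii), the law of $(\cB,Z)$ under $\QQ$ has relative entropy at most $J(\cI+o(1))$ with respect to its law under $\PH$. The log-sum inequality, applied to the partitions with blocks of size at most $k$, gives
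\[
\E_{\QQ}\log\frac Q{M^{\leq k}}\leq J(\cI+o(1)).
\]
Since the relative entropy in \eqref{eq:close} is non-negative, we obtain
\begin{equation}\label{eq:plantedmean}
\E_{\QQ}F\geq-J(\cI+o(1)).
\end{equation}

\textit{Step 2: Concentration under the truth.} In this step expectations are under $\Ps$, and constants may depend on $k$. Let $F_{-j}$ be defined like $F$ from the groups other than $j$, and let $\Delta_j=F-F_{-j}$.

Every partition appearing in $F_{-j}$ has at least $(J-1)/k$ blocks. Adding $j$ as a singleton, Lemma \ref{lem:partition}(iv) and $m_*\leq\|g\|_\infty m_H$ give $\Delta_j\geq-C_1$. On the other hand, integrating $M^{\leq k}$ over $Z_j$ gives at most the corresponding sum for the other groups, because the partition laws are consistent under restriction. Thus
\[
\E\big[e^{\Delta_j}\mid(Z_i)_{i\neq j}\big]\leq1.
\]

Let $\cF_j=\sigma(Z_1,\dots,Z_j)$. The groups are independent and $F_{-j}$ does not involve $Z_j$, so
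\[
d_j\deq\E[F\mid\cF_j]-\E[F\mid\cF_{j-1}]=\E[\Delta_j\mid\cF_j]-\E[\Delta_j\mid\cF_{j-1}].
\]
By Jensen's inequality, $\E[\Delta_j\mid\cF_{j-1}]\in[-C_1,0]$. It follows that $d_j\geq-C_1$ and $\E[e^{d_j}\mid\cF_{j-1}]\leq e^{C_1}$, whence $\E[e^{|d_j|}\mid\cF_{j-1}]\leq C_2\deq2e^{C_1}$. Using $e^{sx}\leq1+sx+s^2e^{|x|}$ for $|s|\leq1$, we find
\begin{equation}\label{eq:mgf}
\log\E e^{s(F-\E F)}\leq C_2s^2J,\qquad|s|\leq1.
\end{equation}

\textit{Step 3: Conclusion.} The variational inequality for relative entropy, with \eqref{eq:close} and \eqref{eq:mgf}, gives for each $s\in(0,1]$
\[
s\big(\E_{\QQ}F-\E_{\Ps}F\big)\leq o(J)+C_2s^2J.
\]
As $s$ is arbitrary, \eqref{eq:plantedmean} yields $\E_{\Ps}F\geq-J(\cI+o(1))$. Finally, \eqref{eq:mgf} gives $F=\E_{\Ps}F+o_P(J)$.
\end{proof}

\section{Posterior limits (Section \ref{sec:limits})}

\subsection{Proof of Theorem \ref{thm:consistent} (Consistency with hidden clusters)}\label{app:consistent}

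\begin{proof}
Let $\phi\in C(\cM)$ with $|\phi|\leq1$, and let $\eps>0$. Under $\PH$, given $\P$, the variables $\phi(\hat\mu_j)$ are independent. By \eqref{eq:uniform}, the average of their means is $\P(\phi)+o(1)$, uniformly in $\P$. Hoeffding's inequality gives, for large $J$,
\[
\PH\Big(\Big|\frac1J\sum_j\phi(\hat\mu_j)-\P(\phi)\Big|>\eps\Big)\leq2e^{-\eps^2J/8}.
\]
Taking $k$ large in Proposition \ref{prop:evidence}(a), we have $\Ps(D_J<e^{-\eps^2J/16})\to0$. By \eqref{eq:transfer}, the displayed event has vanishing $\Ps$-probability. Together with \eqref{eq:lln}, this gives $\P(\phi)=\P^*(\phi)+o_P(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:limits} (Properties of the limit laws)}\label{app:limits}

\begin{proof}
The function $R_k$ is continuous and strictly increasing, with $t/k\leq R_k(t)\leq t$. Hence $c_k$ exists, is unique, and lies in $[1/k,1]$. In particular $c_1=1$, which gives the formula for $\P_1$. The density of $\P_k$ integrates to one, and is non-negative because $c_kR_k(g/c_k)\leq g$. It equals $g$ only if $R_k(g/c_k)=1$ almost everywhere, which forces $g=1$.

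Let $t>0$ and $\zeta f_k'(\zeta)=t=\tilde\zeta f_{k+1}'(\tilde\zeta)$. Then $\tilde\zeta<\zeta$, and
\[
(k+1)q_{k+1}\tilde\zeta^{k+1}=\sum_{l\leq k}lq_l(\zeta^l-\tilde\zeta^l)<(k+1)\sum_{l\leq k}q_l(\zeta^l-\tilde\zeta^l).
\]
Thus $R_{k+1}(t)<R_k(t)$, and so $c_{k+1}<c_k$.

For $\zeta<1$ we have $\zeta f_k'(\zeta)\to\sigma\zeta(1-\zeta)^{\sigma-1}$, which is unbounded as $\zeta\uparrow1$. For fixed $t$ and large $k$, the solution of $\zeta f_k'(\zeta)=t$ is therefore below $1$, and so $R_k(t)<1$. If $c_k\geq c>0$ for all $k$, then taking $t=\|g\|_\infty/c$ contradicts the definition of $c_k$. Hence $c_k\to0$.

The densities of $\P_k$ and $\P^*$ differ by at most $2\sigma c_k$ in $L^1(H)$. On $\{g=0\}$ the density of $\P_k$ is $\sigma c_k$, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:PY} (Pitman-Yor limits)}\label{app:PY}

\begin{proof}
Write $c=c_k$, and let $\zeta(\mu)\geq0$ solve $c\,\zeta f_k'(\zeta)=g(\mu)$. This function is bounded. The functions $x_l=cq_l\zeta^l$ satisfy $\sum_llx_l=g$ and $\sum_lH(x_l)=c$. Proposition \ref{prop:evidence}(b) gives
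\begin{equation}\label{eq:evidencePY}
\frac1J\log D_J\geq-\cI-o_P(1),\qquad\cI\deq\int g\log\zeta\,\d H.
\end{equation}
The integral is finite because $g\leq C\zeta$.

Fix $\phi\in C(\cM)$ and let $\bar\phi\deq c\int\phi f_k(\zeta)\,\d H$. We claim that
\begin{equation}\label{eq:blocks}
\frac1J\sum_{B\in\cB}\phi(\mu_B)=\bar\phi+o_P(1).
\end{equation}
For $\phi=1$ this says $K/J\to c$. Inserting both statements and Lemma \ref{lem:latent} into \eqref{eq:conjPY} gives
\[
\P(\phi)=\P^*(\phi)+\sigma\big(cH(\phi)-\bar\phi\big)+o_P(1)=\P_k(\phi)+o_P(1).
\]
It remains to prove \eqref{eq:blocks}.

\textit{Step 1: The tilt.} The measure $\gamma(l,\d\mu)\deq q_l\zeta(\mu)^lH(\d\mu)$ is a probability on $\{1,\dots,k\}\times\cM$, under which $l$ has mean $1/c$. Hence $h(l,\mu)\deq\phi(\mu)-l\bar\phi$ has $\gamma$-mean zero. By Hoeffding's lemma, $\gamma(e^{sh})\leq e^{C_0s^2}$ for some $C_0$ and all $s$.

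Fix $s\in(0,1)$. There is $u\in C(\cM)$ such that
\begin{equation}\label{eq:u}
\P^*(u)\geq\cI-s^2,\qquad\sum_{l\leq k}q_l\int e^{lu+sh(l,\cdot)}\,\d H\leq e^{C_0s^2}+s^2.
\end{equation}
Indeed, the bounded function $\log\max(\zeta,\eta)$ satisfies both inequalities strictly for small $\eta>0$. It is the $H$-almost everywhere limit of a uniformly bounded sequence of continuous functions, and dominated convergence applies.

For all $l\geq1$ define
\[
v(l,\mu)\deq\exp\big(lu(\mu)+sh(l,\mu)-Al\,\mathbf 1_{l>k}\big).
\]
Since $|lu+sh|\leq Cl$, we can choose $A$ so large that
\[
V\deq\sum_{l\geq1}q_l\int v(l,\cdot)\,\d H\leq e^{C_0s^2}+2s^2\leq e^{(C_0+2)s^2}.
\]

\textit{Step 2: A Chernoff bound.} Under $\PH$ the $\mu_B$ are independent with law $H$ given $\cB$. Lemma \ref{lem:partition}(i) and the multinomial theorem give
\[
\E_{\PH}\prod_{B\in\cB}v(|B|,\mu_B)\leq J^C\sum_{K=1}^JV^K\leq J^{C+1}e^{(C_0+2)s^2J}.
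\]
Let $T$ be the number of groups in blocks of size greater than $k$. Then
\[
X\deq\frac1J\log\prod_{B\in\cB}v(|B|,\mu_B)=\nu_J(u)+s\Big(\frac1J\sum_{B\in\cB}\phi(\mu_B)-\bar\phi\Big)-\frac{AT}J.
\]
By Markov's inequality,
\[
\PH\big(X\geq\cI+(C_0+4)s^2\big)\leq J^{C+1}e^{-J(\cI+2s^2)}.
\]
We apply \eqref{eq:transfer} with $t=J(\cI+s^2)$ and use \eqref{eq:evidencePY}. It follows that $X<\cI+(C_0+4)s^2$ with $\Ps$-probability tending to one.

Now $T=o_P(J)$ by Proposition \ref{prop:visible}, and $\nu_J(u)\geq\cI-s^2-o_P(1)$ by Lemma \ref{lem:latent} and \eqref{eq:u}. Therefore
\[
\frac1J\sum_{B\in\cB}\phi(\mu_B)-\bar\phi\leq(C_0+5)s+o_P(1).
\]
Letting $s\downarrow0$, and repeating the argument for $-\phi$, proves \eqref{eq:blocks}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inconsistent} (Inconsistency with a visible size)}\label{app:inconsistent}

\begin{proof}
If $k$ is visible, Proposition \ref{prop:visible} gives $K\geq J/(2k)$ with probability tending to one. If $k=2$, it gives $K/J\to1$.

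For $\GDP$, the law of $a$ given the latent variables and the data depends only on $\cB$. By Lemma \ref{lem:partition}(iii), Lemma \ref{lem:latent} and \eqref{eq:conjDP},
\[
\P(\phi)=\frac{\P^*(\phi)+\psi^{-1}(K/J)\,H(\phi)}{1+\psi^{-1}(K/J)}+o_P(1),\qquad\phi\in C(\cM).
\]
This gives the limit for $k=2$. In general, choose a Lipschitz $\phi$ with $H(\phi)\neq\P^*(\phi)$. Then $|\P(\phi)-\P^*(\phi)|$ is bounded away from zero with probability tending to one, and hence so is $W_{W_2}(\P,\P^*)$.

For $\PY$, let $\eta=\sigma/(2k)$. If $\phi\geq0$, then $\sum_B\phi(\mu_B)\leq J\nu_J(\phi)$, so \eqref{eq:conjPY} gives $\P(\phi)\geq\eta H(\phi)-o_P(1)$. As $\essinf_Hg=0$, the signed measure $\P^*-\eta H$ is not non-negative. There is thus a Lipschitz $\phi\geq0$ with $\P^*(\phi)<\eta H(\phi)$, and we conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:DP} (Consistency for every growth rate)}\label{app:DP}

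\begin{proof}
The support condition gives $m_H(Z_j)>0$ almost surely, so the posterior is well defined. Fix $\phi\in C(\cM)$ and $\eps\in(0,1)$, and define bad groups as in Appendix \ref{app:latent}. By \eqref{eq:lln} and \eqref{eq:conjDP}, it suffices to show that at most $3\eps J$ groups are bad with probability at least $1-\eps-o(1)$. Choose $c>0$ such that \eqref{eq:uniform} holds with $e^{-3cn}$ on the right.

\textit{Step 1: A few atoms fit most groups.} Let $\xi_1',\dots,\xi_r'$ be auxiliary draws from $H$, independent of each other and of everything else. Call group $j$ \textit{covered} if
\[
\max_i\xi_i'(Z_j)\geq e^{-2cn_j}m_*(Z_j).
\]
Let $\mu_j^*\sim\P^*$ be the true latent measure of $Z_j$. By the support condition, we can fix $r$ so that $\min_i\KL(\mu_j^*\|\xi_i')<c$ with probability at least $1-\eps^2$. On this event, the Law of Large Numbers gives $\max_i\xi_i'(Z_j)\geq e^{-cn_j}\mu_j^*(Z_j)$ with conditional probability tending to one. By Markov's inequality, $\mu_j^*(Z_j)<e^{-cn_j}m_*(Z_j)$ has probability at most $e^{-cn_j}$.

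The expected number of uncovered groups is therefore at most $(\eps^2+o(1))J$. With probability at least $1-\eps-o(1)$, there are at most $\eps J$ of them.

For $S\subset[J]$ let $\Xi(Z_S)\deq\int\prod_{j\in S}\max_i\xi_i(Z_j)\,H^{\otimes r}(\d\xi)$, and define the event
\[
\Omega_S\deq\Big\{\Xi(Z_S)\geq4^{-J}\prod_{j\in S}e^{-2cn_j}m_*(Z_j)\Big\}.
\]
By Markov's inequality and a union bound, with probability at least $1-2^{-J}$ we have $\prod_{j\in S}\max_i\xi_i'(Z_j)\leq4^J\,\Xi(Z_S)$ for all $S$. In that case $\Omega_S$ holds for every set $S$ of covered groups.

\textit{Step 2: Change of measure on $S$.} Under $\DP$ we may write $\P=\sum_{i\leq r}w_i\delta_{\xi_i}+w_0\P'$, where $\P'$ is an independent copy of $\P$. With positive probability $V_1,\dots,V_r\in[\frac13,\frac23]$, and then all of $w_0,\dots,w_r$ are at least $3^{-r}$. Let $M_{S^c}$ be the marginal density of the groups outside $S$. Using $\P'$ for those groups and the first $r$ atoms for the groups in $S$, we obtain
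\[
M_J\geq e^{-C_rJ}M_{S^c}\,\Xi(Z_S).
\]

The posterior probability that every group in $S$ is bad equals $N_S/M_J$, where $N_S$ is the sub-probability density of the data on this event under $\PH$. Suppose that all indices in $S$ are at least $\eps J$, and that $J$ is large. By \eqref{eq:uniform},
\[
\int N_S\,\d Z_S\leq M_{S^c}\prod_{j\in S}e^{-3cn_j}.
\]
Integrating first over $Z_S$ with its true density, we conclude that
\[
\Ps\big(\Omega_S,\text{ every group in $S$ is bad}\big)\leq4^Je^{C_rJ}\prod_{j\in S}e^{-cn_j}.
\]

The sum of these bounds over such sets with $|S|\geq\eps J$ is at most $8^J\exp\big(C_rJ-c\eps Jn_{\lceil\eps J\rceil}\big)$, which tends to zero. Hence, with probability tending to one, fewer than $\eps J$ groups with $j\geq\eps J$ are both covered and bad. Adding the uncovered groups and those with $j<\eps J$ completes the proof.
\end{proof}

\section{Thresholds for the group sizes (Section \ref{sec:thresholds})}

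\subsection{Proof of Theorem \ref{thm:phases} (Phase diagram)}\label{app:phases}

\begin{proof}
We have $1/\lambda_k=1-(k^\beta-1)/(k-1)$, which increases strictly to $1$ by strict concavity of $x\mapsto x^\beta$. By \eqref{eq:info},
\[
\frac{\log\Lambda_{k,n}}{n^\beta}\longrightarrow(k-k^\beta)I_0
\]
in probability, uniformly over $\cS$. Taking $n=n_{\lceil\eps J\rceil}$ with $\eps\in(0,1]$, we find $\log\Lambda_{k,n}/\log J\to(k-k^\beta)\lambda$. The size $k$ is therefore hidden if $\lambda<\lambda_k$, and visible if $\lambda>\lambda_k$.

If $\lambda\leq1$, every size is hidden and Theorem \ref{thm:consistent} applies. Part (b) follows from Theorem \ref{thm:PY}. If $\lambda>1$, some size is visible, and Theorem \ref{thm:inconsistent} gives (c). Finally, $H$ is not a point mass because $I_0>0$. There is thus an admissible truth with $H(g=0)>0$, at which both posteriors are inconsistent when $\lambda>1$. This completes (a).
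\end{proof}

\subsection{Proof of Proposition \ref{prop:sign} (Information in the sign model)}\label{app:sign}

We use the following theorem of Karlin \cite{Karlin}; see also \cite{GHP}. Throw $n$ points independently into boxes with probabilities $p_i$, where $\#\{i:p_i\geq x\}\sim\ell x^{-\beta}$ as $x\downarrow0$, with $\ell>0$ and $0<\beta<1$. Let $O_n$ be the number of occupied boxes, and $O_{n,r}$ the number holding exactly $r$ points. Then almost surely
\[
\frac{O_n}{n^\beta}\to\ell\,\Gamma(1-\beta),\qquad\frac{O_{n,r}}{n^\beta}\to\frac{\ell\beta\,\Gamma(r-\beta)}{r!}\quad(r\geq1).
\]

\begin{proof}
Exchanging the two halves of any collection of intervals preserves Lebesgue measure and $H$, and these maps act transitively on $\cS$. In every sign model, the laws of $\iota_n$ and $\Lambda_{k,n}$ are therefore the same for all $\mu\in\cS$. We may thus take $\mu\sim H$.

Each observation falls in $A_i$ with probability $|A_i|$, whatever the signs. Condition on the intervals in which the observations fall. Since $m_H$ factorises over intervals, $\iota_n$ is a sum of independent terms, one for each occupied interval.

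The term $\iota$ of an interval holding $r$ points has mean $h_r\in(0,\log2]$. This is the mutual information between a fair sign and $r$ conditionally independent copies of it, each correct with probability $\frac34$. As $\iota\leq\log2$ and $\E e^{-\iota}\leq1$, its variance is bounded uniformly in $r$.

The conditional variance of $\iota_n$ is thus $O(O_n)=O(n^\beta)$, and its conditional mean is $\sum_rh_rO_{n,r}$. The limits of $O_{n,r}/n^\beta$ sum to the limit of $O_n/n^\beta$, so Scheff\'e's lemma allows us to pass to the limit in this sum. Chebyshev's inequality now gives
\[
\frac{\iota_n}{n^\beta}\longrightarrow I_0=\ell\beta\sum_{r\geq1}\frac{h_r\,\Gamma(r-\beta)}{r!}\in(0,\infty)
\]
in probability, where $\ell=\big(\sum_ii^{-1/\beta}\big)^{-\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log} (Logarithmic threshold)}\label{app:log}

\begin{proof}
(a) Let $\mu$ lie in the Kullback-Leibler support of $H$, and let $U=\{\nu:\KL(\mu\|\nu)<\eps\}$. For draws $X_1,X_2,\dots$ from $\mu$, Jensen's inequality gives
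\[
\iota_n\leq-\log H(U)+\sum_{i\leq n}\int\log\frac{\mu(X_i)}{\nu(X_i)}\,H(\d\nu\mid U).
\]
By the Law of Large Numbers, $\limsup_n\iota_n/n\leq\eps$ almost surely, for every $\eps>0$. Moreover, $\iota_{kn}<-t$ has probability at most $e^{-t}$. By \eqref{eq:info}, the positive part of $\log\Lambda_{k,n}$ is $o(n)$ in probability when $\mu\sim H$. If $n_J=O(\log J)$, every size is therefore hidden, and Theorem \ref{thm:consistent} applies.

For densities with values in $[\frac12,\frac32]$ we have $\KL(\mu\|\nu)\leq2\|\mu-\nu\|_{L^2}^2$. Since $L^2[0,1]$ is separable, the $L^2$-support of $H$ has full measure, and it lies in the Kullback-Leibler support.

(b) Choose $2\leq j_1<j_2<\cdots$ with $N_r\deq n_{j_r}\geq4^r\log j_r$. Consider the sign model which has, for each $r\geq1$, a family of $L_r\deq\lceil2^{-r}N_r\rceil$ equal intervals of total length $2^{-r}$. Each has length at least $1/(2N_r)$. We show that the size $2$ is visible along $J_r\deq j_r^2$.

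Fix $\eps\in(0,1)$. For large $r$ we have $n\deq n_{\lceil\eps J_r\rceil}\geq N_r$. Take two samples of size $n$ from $\mu\sim H$, and let $O$ be the number of intervals of the $r$-th family hit by both. Each interval is hit by both with probability at least $(1-e^{-1/2})^2>1/9$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one,
\[
O\geq L_r/10\geq2^r(\log j_r)/10.
\]

Condition on the intervals in which all the points fall. Then $\Lambda_{2,n}$ is the likelihood ratio between a shared latent measure and two independent ones, and both conditional laws are products over intervals. In an interval hit by both samples, keep one point from each. They lie in the same half with probability $\frac58$ under the first law, and $\frac12$ under the second. By data processing, the Hellinger affinity for that interval is at most an absolute constant $\rho<1$.

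Hence the conditional mean of $\Lambda_{2,n}^{-1/2}$ is at most $\rho^O$. For every fixed $R$, the conditional probability that $\Lambda_{2,n}\leq RJ_r$ is at most $\sqrt R\,j_r\,\rho^O$, which tends to zero in probability. By the symmetry noted in Appendix \ref{app:sign}, this holds uniformly over $\cS$.

The size $2$ is thus visible along $(J_r)$. By Theorems \ref{thm:PY} and \ref{thm:inconsistent}, both posteriors converge along this subsequence to a law other than $\P^*$ whenever $\P^*\neq H$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:parametric} (Parametric threshold)}\label{app:parametric}

\begin{proof}
By \eqref{eq:info}, $\log\Lambda_{k,n}-\frac{(k-1)D}2\log n$ is tight, uniformly over $\cS$. If $n_j^{D/2}/j\to0$, every size is hidden. If $n_j^{D/2}/j\to\infty$, the size $2$ is visible. We conclude by Theorems \ref{thm:consistent}, \ref{thm:PY} and \ref{thm:inconsistent}.
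\end{proof}

For an example, modify the sign model by taking $D$ equal intervals and independent $e_i$ uniform on $[-1,1]$. In an interval holding $N$ points, the log-likelihood of $e_i$ has second derivative between $-N$ and $-N/9$. Its derivative at the true value has mean zero and variance at most $N$. The likelihood ratio integrated over $[-1,1]$ is therefore of exact order $N^{-1/2}$ in probability, uniformly in the true value. Since $N/n\to1/D$ in each interval, $\iota_n-\frac D2\log n$ is uniformly tight.

\end{document}
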